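\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Limits of Meta-Regularization: Tight Run-Time Bounds\\ in the Initial Learning Rate and the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how robust \emph{Meta-Regularization} (Xie, Jin, Lin and Zhang, 2021) is to a large initial learning rate $\alpha_0$. Let the objective be $L$-smooth with initial gap at most $L$, and let $K=\alpha_0L$. With a scalar learning rate and a smooth, strongly convex regularizer, both update rules of the method are known to reach squared gradient norm $\eps$ in $O(K^2L^2/\eps)$ steps. We prove that the true factor is $\Theta(K^{4/3})$ for the exact rule and $\Theta(K)$ for the alternating rule. With $m$ learning rates, the exponent of the exact rule is $2(1-3^{-m})$. No $\varphi$-divergence beats the order $m^2\log^2K$, and we give a criterion for the exact rule to attain it. Growth clipping, the safeguard used in the original experiments, raises the factor to $K^{2m\log_2K+O(m)}$. It makes the diagonal algorithm take exponentially many steps in the dimension, even on a quadratic with condition number at most $5/3$.
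\end{abstract}

\section{Introduction}

An adaptive learning rate is meant to spare the user from tuning. Its value therefore depends on how much a poor initial guess costs, and a convergence rate stated in terms of the accuracy alone hides this cost.

Meta-Regularization \cite{xie} generates learning rates by penalizing their change with a $\varphi$-divergence. The user chooses the function $\varphi$, one of two update rules, scalar or diagonal learning rates, and whether to clip the change in each step. In the full batch setting, \cite{xie} proves an $O(1/\eps)$ run-time from every initial learning rate for the scalar, unclipped algorithms. The bounds for the two rules are similar, and they require a smooth, strongly convex $\varphi$. The experiments there use diagonal, clipped algorithms, and three of the four divergences tested are not strongly convex.

In this paper we show how far these guarantees can be improved or extended. Table~\ref{tab} summarizes the answer. Each of the four design choices changes the worst case, which ranges from polylogarithmic in the initial learning rate to exponential in the dimension.

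\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
Update rule & Growth of $\varphi'$ & \cite{xie}, $m=1$ & Here, $m=1$ & Here, $m\ge2$\\
\midrule
exact & $O(\log z)$ & -- & $\log^2K$ & $m^2\log^2K$\\
exact & linear & $O(K^2)$ & $K^{4/3}$ & $\big(\sum_{k=1}^mK^{1-3^{-k}}\big)^2$\\
alternating & linear & $O(K^2)$ & $K$ & $m^2K\log K$\\
either, clipped & any & -- & $K^{2\log_2K+O(1)}$ & $K^{2m\log_2K+O(m)}$\\
\bottomrule
\end{tabular}
\caption{Worst-case run-time in units of $L^2/\eps$, for $m$ learning rates, $K=\alpha_0L$, initial gap at most $L$, and $\varphi$ quadratic near $1$. The last two columns are both upper and lower bounds.}
\label{tab}
\end{table}

Our contributions are the following.
\begin{itemize}
\item For the regularizers analyzed in \cite{xie}, we find the worst-case run-time of both update rules up to constant factors. The constants are uniform in the initial learning rate, the initial gap and the number of learning rates.
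\item We prove a lower bound for every $\varphi$-divergence. Among regularizers that are quadratic near $1$, the exact rule attains it if and only if $\varphi'(z)=O(\log z)$. The KL divergence is the borderline case.
\item We find the cost of growth clipping with the sharp leading constant in the exponent, and give an explicit well-conditioned quadratic on which the cost is exponential in the dimension.
\end{itemize}

\section{Related Work}

The full batch analysis in \cite{xie} follows that of WNGrad \cite{wngrad}, whose bound is also quadratic in $K$. For scalar AdaGrad \cite{duchi}, Ward, Wu and Bottou \cite{ward} obtain $O(\log^2K)$. These papers split the trajectory at the time when the learning rate falls below $1/L$. Our upper bounds start from the same split.

The closest lower bounds concern AdaGrad. Jiang, Maladkar and Mokhtari \cite{jiang} show that the coordinate-wise method must lose a logarithmic factor. Liu \cite[Theorem 3.3]{liu} refines this in one dimension to a bound with a squared gap and a squared logarithm, and notes that it extends to higher dimensions. We therefore claim no novelty for the AdaGrad case of Theorem~\ref{thm-floor}. What is new there is the bound for all regularizers and the criterion for attaining it. We know of no earlier lower bounds of the kind in Theorems~\ref{thm-exact}--\ref{thm-quad}.

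Yang, Li, Fatkhullin and He \cite{yang} show that gradient descent with a prescribed decaying schedule can suffer a blow-up exponential in the smoothness constant. Their example lets the iterates diverge and then sends them into a flat region, and our nonconvex examples share this outline. Crawshaw and Liu \cite{crawshaw} inject noise into a new coordinate at each step to defeat decorrelated AdaGrad under relaxed smoothness. We also exploit unused coordinates, but with exact gradients and ordinary smoothness. Each gradient is then limited by the preceding step, and this limit determines our exponents.

Prescribing the gradients first and fitting a function afterwards is the resisting oracle technique, used for example in \cite{chewi,jiang}. We fit the function by the interpolation theorem of \cite{taylor,drori}. Tridiagonal quadratics that activate one coordinate per step are familiar from Nesterov's lower bounds \cite{nesterov}.

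\section{Problem Formulation}

We write $\|\cdot\|$ for the Euclidean norm and $\log$ for the logarithm to base $2$. The class $C_L^{1,1}$ consists of the functions on $\R^d$ with $L$-Lipschitz gradient, and $F^*=\inf F$.

\begin{defn}[Regularizer]
A \emph{regularizer} is a differentiable, strictly convex $\varphi:(0,\infty)\to\R$ with $\varphi(1)=\varphi'(1)=0$. It is \emph{locally quadratic} if there are $0<\gamma\le1\le l$ such that
\begin{equation}\label{quad}
\gamma(z-1)\le\varphi'(z)\le l(z-1)
\end{equation}
for $z\in[1,2]$. It is \emph{globally quadratic} if (\ref{quad}) holds for all $z\ge1$.
\end{defn}

\begin{remark}
The hypotheses of the full batch theorem in \cite{xie} imply that $\varphi$ is globally quadratic. An example is $\chi^2$, with $\varphi'(z)=2(z-1)$. The KL, reverse KL, Hellinger and AdaGrad regularizers have $\varphi'(z)=\ln z$, $1-z^{-1}$, $1-z^{-1/2}$ and $1-z^{-2}$. They are only locally quadratic.
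\end{remark}

We work in the full batch setting, where the algorithm receives $g_t=\nabla F(x_t)$ and $F$ need not be convex. The run-time is $T_\eps=\inf\{t:\|g_t\|^2\le\eps\}$. For an algorithm with $m$ learning rates, all initialized at $\alpha_0=K/L$, we study
\[
\T=\T(m,K,\delta)=\sup\Big\{\frac{\eps T_\eps}{L^2}:\ \eps>0,\ F\in C_L^{1,1},\ F(x_0)-F^*\le\delta L\Big\}.
\]
Thus $\T$ is the best constant in a guarantee of the form $T_\eps\le\T L^2/\eps$.

Unless stated otherwise, $\delta\ge1$ and $K\ge K_0$, where $K_0$ is a sufficiently large constant depending only on $\varphi$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, and those named $C$, also depend only on $\varphi$.

\section{Meta-Regularization}

\subsection{Update Rules}

Partition the coordinates into $m$ nonempty blocks, and write $g_{t,j}$ for block $j$ of $g_t$. Block $j$ has learning rate $1/\beta_{t,j}$, with $\beta_{0,j}=1/\alpha_0$. Given $r=\|g_{t,j}\|/\beta_{t,j}$, the algorithm finds the factor $z=z_{t,j}\ge1$ that solves
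\begin{equation}\label{rules}
z^2\varphi'(z)=r^2\quad\text{(exact rule)},\qquad\text{or}\qquad\varphi'(z)=r^2\quad\text{(alternating rule)}.
\end{equation}
It then sets
\[
\beta_{t+1,j}=z\beta_{t,j},\qquad x_{t+1,j}=x_{t,j}-g_{t,j}/\beta_{t+1,j}.
\]
For $m=1$ these are the two full batch rules of \cite{xie}. For $m=d$ they are its Algorithms 1 and 2, with the auxiliary variable set to the current learning rate. The unclipped alternating rule needs $\varphi'$ to be unbounded. With $\varphi(z)=(z-1)^2/2$ it gives WNGrad in the form stated in \cite{xie}.

Write $v_t=x_{t+1}-x_t$ and $s_{t,j}=\|v_{t,j}\|=r/z$. A step with factor $z$ has length $\sigma(z)$, where
\[
\sigma(z)^2=\varphi'(z)\quad\text{(exact rule)},\qquad\sigma(z)^2=\varphi'(z)/z^2\quad\text{(alternating rule)}.
\]
Such a step is produced by a block gradient of norm $\beta_{t,j}z\sigma(z)$.

\subsection{Growth Clipping}

Growth clipping lets a learning rate at most halve in one step. It replaces $z$ by $\min\{z,2\}$, and we take $z=2$ if (\ref{rules}) has no solution. A rule is unclipped unless we say otherwise. Put $\rho=\max\{1,\sqrt{\varphi'(2)}\}$. Both clipped rules satisfy
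\begin{equation}\label{clip}
r\ge2\rho\ \Rightarrow\ z=2,\qquad z=2\ \Rightarrow\ s\ge\sigma(2),\qquad z<2\ \Rightarrow\ s=\sigma(z)\le\rho.
\end{equation}

\section{Lower Bounds and Matching Analysis}

We state the results here and prove them in the appendices. The lower bounds in Theorems~\ref{thm-floor}--\ref{thm-clip} hold for every sufficiently small $\eps$, with a hard function that depends on $\eps$ and uses one coordinate per block.

\subsection{The Best Regularizers}

\begin{thm}\label{thm-floor}
(a) For every regularizer and either rule, clipped or not, $\T\gtrsim(\delta+m\log K)^2$.

(b) Suppose that $\varphi$ is locally quadratic. The exact rule satisfies $\T\asymp(\delta+m\log K)^2$ for all $m,K,\delta$ if and only if $\varphi'(z)=O(\log z)$ as $z\to\infty$.
\end{thm}

So KL, reverse KL and Hellinger are optimal under the exact rule, while no strongly convex regularizer is.

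\subsection{Run-time of the Two Update Rules}

\begin{thm}\label{thm-exact}
Suppose that $\varphi$ is globally quadratic. The exact rule satisfies
\[
\T\asymp\Big(\sum_{k=0}^mP_k\Big)^2,\qquad\text{where } P_k=K^{1-3^{-k}}\delta^{3^{-k}}.
\]
\end{thm}

For $\delta=1$ and fixed $m$, the order is $K^{2(1-3^{-m})}$. Once $m\ge2\log_3\log K$, it is $m^2K^2$. The exponent $2$ of \cite{xie} is thus loose for a scalar learning rate, but it is the limiting exponent of the diagonal algorithm.

\begin{proof}[Proof sketch]
Let $L=1$. A block that has not yet moved answers a gradient of norm $G$ with a step of length about $(KG)^{1/3}$. Along a step of length $s$, the objective can rise by about $s^2$ and create a gradient of norm about $s$ in the next block. The squared step lengths therefore follow $P_k^3=K^2P_{k-1}$. Descending from height $E$ along a gentle slope then takes about $E^2/\eps$ steps. The upper bound must also exclude any gain from returning to a partly used block. Appendix~\ref{app-exact} has the full proof.
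\end{proof}

\begin{thm}\label{thm-alt}
Suppose that $\varphi$ is globally quadratic. The alternating rule satisfies
\[
\T\asymp K(\delta+m)\big(\delta+(m-1)\log K\big).
\]
\end{thm}

The two rules are slow for different reasons. The exact rule takes steps that are too long, whereas the alternating rule cuts the learning rate too far. Neither dominates: for $m=1$, the alternating rule is better when $\delta\ll K^{1/4}$ and worse when $\delta\gg K^{1/4}$.

\subsection{Run-time under Growth Clipping}

\begin{thm}\label{thm-clip}
Suppose that $\varphi$ is locally quadratic. Either rule with growth clipping satisfies
\[
\big|\log\T-2\log\delta-2m\log^2K\big|\lesssim m\log K.
\]
\end{thm}

The exponential dependence on $m$ needs neither nonconvexity nor a small $\eps$.

\begin{thm}\label{thm-quad}
Take any regularizer and either rule with growth clipping. Let $m=d$ and $K\ge K_1:=3456\rho$. There is a positive definite tridiagonal matrix $M$, with norm at most $L$ and condition number at most $5/3$, such that the following holds for $F(x)=\frac12x^\top Mx$. From some $x_0$ with $F(x_0)\le2L$,
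\[
\|\nabla F(x_t)\|\ge\|\nabla F(x_0)\|=L\qquad\text{for all }t\le(K/K_1)^d.
\]
\end{thm}

Both theorems apply to all four algorithms tested in \cite{xie}. They do not contradict the theorems there, which concern unclipped rules. On the same quadratic, the unclipped exact rule with KL halves the gradient norm in $O(d^2\log^2K)$ steps, by Theorem~\ref{thm-floor}.

\begin{remark}
The constant $K_1$ is not optimized. For nonconvex objectives, exponential growth in $m$ already occurs for every $K>20$ (Remark~\ref{rem-20}). Removing the clip while keeping the alternating rule is no remedy for KL, since then $\T\ge\delta e^{\delta K^2/4}/(16K)$ (Remark~\ref{rem-kl}).
\end{remark}

\appendix

\section{A General Upper Bound}

Replacing $(F,\alpha_0,\eps)$ by $(F/L,\alpha_0L,\eps/L^2)$ changes neither the iterates nor $T_\eps$. In all appendices we therefore take $L=1$ and $\beta_{0,j}=1/K$.

Call the step $(t,j)$ \emph{unstable} if $\beta_{t+1,j}<1$, and \emph{stable} otherwise. In each block the unstable steps come first, and their factors have product at most $K$. Summing over the unstable steps of one block,
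\begin{equation}\label{budget}
\sum\log z\le\log K,\qquad\sum(z-1)\le\prod z\le K.
\end{equation}
Define
\[
W_t=\delta+\sum_{(i,j)\text{ unstable},\ i<t}s_{i,j}^2,\qquad W=\sup_tW_t,\qquad B=\sup_{t,j}\beta_{t,j}.
\]

\begin{lemma}\label{lem-up}
For either rule, clipped or not,
\begin{equation}\label{energy}
\|g_t\|^2\le2W_t,\qquad\sum_{t,j}\max\{1,\beta_{t+1,j}\}s_{t,j}^2\le2W,\qquad\eps T_\eps\le2WB.
\end{equation}
If $\varphi$ is locally quadratic, the following also hold.

(a) The unstable steps with $z<2$ contribute at most $l\log K$ per block to $W$.

(b) If the rule is exact or clipped, then $\eps T_\eps\lesssim W^2$.
\end{lemma}

\begin{proof}
Smoothness gives $F(x_{t+1})\le F(x_t)-\sum_j(\beta_{t+1,j}-\frac12)s_{t,j}^2$. Hence
\[
F(x_t)-F^*+\frac12\sum_{(i,j)\text{ stable},\ i<t}\beta_{i+1,j}s_{i,j}^2\le\delta+\frac12(W_t-\delta).
\]
Together with $\|g_t\|^2\le2(F(x_t)-F^*)$, this gives the first two bounds in (\ref{energy}). The third follows from $\eps T_\eps\le\sum_t\|g_t\|^2=\sum_{t,j}\beta_{t+1,j}^2s_{t,j}^2$.

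For (a), a step with $z<2$ has $s^2\le l(z-1)\le l\log z$, and (\ref{budget}) applies.

For (b), we have $s^2\ge\gamma(z-1)/4$ when $z<2$, and $s^2\ge\sigma(2)^2\ge\gamma/4$ when $z\ge2$. In both cases
\[
\beta_{t+1,j}-\beta_{t,j}=\beta_{t+1,j}(1-1/z)\le(4/\gamma)\beta_{t+1,j}s_{t,j}^2.
\]
Summing over the stable steps of a block gives $B\le1+8W/\gamma$.
\end{proof}

\section{A General Lower Bound}

We use the following result of \cite{taylor} and \cite[Theorem 7]{drori}. It is stated in \cite[Theorem 1]{abbas}, and (\ref{interp}) is the condition there with the square expanded and both orders of a pair combined.

\begin{lemma}[Interpolation]\label{lem-interp}
Let $(x_t,g_t,f_t)$ be finitely many triples in $\R^d\times\R^d\times\R$. There is $F\in C_1^{1,1}$ with $F(x_t)=f_t$ and $\nabla F(x_t)=g_t$ for all $t$ if and only if all pairs $t,t'$ satisfy
\begin{equation}\label{interp}
\Big|f_{t'}-f_t-\tfrac12\langle g_t+g_{t'},x_{t'}-x_t\rangle\Big|\le\tfrac14\|x_{t'}-x_t\|^2-\tfrac14\|g_{t'}-g_t\|^2.
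\end{equation}
In that case $F$ can be chosen with $F^*=\min_t(f_t-\frac12\|g_t\|^2)$.
\end{lemma}

Fix $c=1/10$, and let $e_j$ be a coordinate vector in block $j$.

\begin{defn}[Climb]
A \emph{climb} is a sequence $g_0,\dots,g_{n-1}$, with $n\ge0$, of nonzero combinations of $e_1,\dots,e_m$ with nonpositive coefficients. We require that the steps $v_t$ taken by the algorithm on receiving these gradients satisfy
\[
\|g_0\|^2\le\delta,\qquad\|g_t\|\le c\|v_t\|\quad(0\le t<n),\qquad\|g_t\|\le c\|v_{t-1}\|\quad(1\le t<n).
\]
Its \emph{height} is $E=\delta+c\sum_{t<n}\|v_t\|^2$.
\end{defn}

To \emph{feed} block $j$ a gradient of norm $G$ means to take $g_t=-Ge_j$.

\begin{lemma}\label{lem-climb}
Let $K>0$, and suppose that there is a climb of height $E$.

(a) We have $\T\ge E/(16K)$. If $\varphi'(z)\le l(z-1)$ on $[1,2]$, then $\T\ge E^2/(256l)$.

(b) Suppose that the climb does not use block $1$. Let $H=\sqrt\delta/2$, or let $n\ge1$ and $H=c\|v_{n-1}\|$. Let $z_H$ be the factor chosen for $r=KH$. Then $\T\ge z_HE/(16K)$.
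\end{lemma}

\begin{proof}
For (a) put $H=0$. In every case $H^2\le E/4$. Let $\theta=\sqrt{2\eps}$ tend to zero with the climb fixed, and put
\[
\bar H=\max\{H,\theta\},\qquad Y=\frac E{4\theta},\qquad h(y)=-\int_0^y\max\{H-u,\theta\}\,du.
\]
The derivative $h'$ is $1$-Lipschitz. For $y\ge0$ we have $\theta\le-h'(y)\le\bar H$ and $-\bar Hy\le h(y)\le0$. Moreover, $h(y)\ge\frac12(H-y)_+^2-\frac12H^2-\theta y$ and $h'(y)^2\le(H-y)_+^2+\theta^2$, so
\begin{equation}\label{tail}
h(y)-\tfrac12h'(y)^2\ge-\tfrac12(H^2+\theta^2)-\theta y.
\end{equation}

\emph{The data when $H=0$ or $H=c\|v_{n-1}\|$.}
For $t<n$, use the climb and set $f_t=\delta+c\sum_{i<t}\|v_i\|^2$. From time $n$ on, let the algorithm run on $h$ along $e_1$:
\[
x_t=x_n+y_te_1,\qquad g_t=h'(y_t)e_1,\qquad f_t=E+h(y_t),\qquad y_n=0.
\]
Keep the indices up to the last one with $y_t\le Y$.

Pairs with $t,t'\ge n$ satisfy (\ref{interp}), because they come from a function in $C_1^{1,1}$. Now let $t<n$ and $t<t'$. Put $k=\min\{t',n\}$ and $D=\|x_{t'}-x_t\|$. All steps have nonnegative coordinates, so $D^2\ge\sum_{t\le i<k}\|v_i\|^2$, and $D\ge y_{t'}$ if $t'\ge n$. For small $\theta$ it follows that
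\[
\|g_t\|\le c\|v_t\|\le cD,\qquad\|g_{t'}\|\le c\|v_{k-1}\|\le cD.
\]
The difference $f_{t'}-f_t$ is a number in $[0,cD^2]$, plus $h(y_{t'})\in[-cD^2,0]$ if $t'\ge n$. So the left side of (\ref{interp}) is at most $2cD^2=0.2D^2$. The right side is at least $(\frac14-c^2)D^2=0.24D^2$.

For $t<n$, the definition of a climb gives $f_t-\frac12\|g_t\|^2\ge\delta/2$. For $t\ge n$, (\ref{tail}) gives $f_t-\frac12\|g_t\|^2\ge E-E/8-\theta^2/2-E/4>0$.

\emph{The data when $H=\sqrt\delta/2$.}
Let block $1$ run on $h$ from time $0$, with $y_0=0$ and values $h(y_t)$. Give the other blocks the climb followed by zero gradients, with values $\delta+c\sum_{i<\min\{t,n\}}\|v_i\|^2$. Let $f_t$ be the sum of the two values, and keep the indices with $y_t\le Y$.

Each of the two data sets satisfies (\ref{interp}), by the arguments above. They lie in orthogonal subspaces, so their sum satisfies it too. For $t<n$ we have $y_t\le nK\bar H$, and (\ref{tail}) gives $f_t-\frac12\|g_t\|^2\ge\delta/2-\delta/8-o(1)>0$. For $t\ge n$ the earlier bound applies.

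\emph{Counting the steps.}
In both constructions $f_0=\delta$, and $\|g_t\|^2>\eps$ at every kept index. By Lemma~\ref{lem-interp}, any finite initial segment of the data is the trajectory of the algorithm on some $F\in C_1^{1,1}$ with $F^*\ge0$. So $\T\ge\eps N$, where $N$ is the number of kept indices. If $N=\infty$ we are done.

Otherwise, let $b$ be a lower bound on $\beta_{t+1,1}$ over the indices with $y_t\in[Y/2,Y]$. Every step along $h$ has length at most $K\bar H$, so the steps from these indices cover a distance of at least $Y/2-K\bar H$. For small $\theta$ their gradient is $-\theta e_1$, so each has length at most $\theta/b$. Therefore
\[
\eps N\ge\frac{\theta^2}2\Big(\frac Y2-K\bar H\Big)\frac b\theta=\Big(\frac E{16}-o(1)\Big)b.
\]
We can always take $b=1/K$, and in case (b) we can take $b=z_H/K$.

Finally, let $H=0$ and $\varphi'(z)\le l(z-1)$ on $[1,2]$. Every step along $h$ has $r\le K\theta$, and hence $z<2$ for small $\theta$. Thus
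\[
\theta s_{t,1}=\beta_{t+1,1}s_{t,1}^2\le l\beta_{t+1,1}(z-1)\le2l(\beta_{t+1,1}-\beta_{t,1}).
\]
Summing gives $\beta_{t,1}\ge\theta y_t/(2l)$, so we can take $b=E/(16l)$.
\end{proof}

\section{The Best Regularizers}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm-floor}}]
(a) Fix $z\in(1,2]$ and let $N=\lfloor\log(cK)/\log z\rfloor$. Take the blocks in turn, and feed each one gradients of norms $z^i\sigma(z)/K$ for $i=1,\dots,N$. Every step has factor $z$ and length $\sigma(z)$. Since $z^i/K\le c$ and $\|g_0\|\le2\rho/K\le1$, this is a climb. As $\sigma(z)^2\ge\varphi'(z)/4$, its height satisfies
\[
E-\delta=cmN\sigma(z)^2\gtrsim\frac{\varphi'(z)}{z-1}\,m\log K,
\]
uniformly in $z$. If $\varphi'(z)/(z-1)$ is unbounded on $(1,2]$, the first bound in Lemma~\ref{lem-climb}(a) gives $\T=\infty$. Otherwise take $z=2$ and use the second bound.

(b) If $\varphi'(z)=O(\log z)$ at infinity, then (\ref{quad}) gives $s^2=\varphi'(z)\lesssim\log z$ for all $z\ge1$. By (\ref{budget}), $W\lesssim\delta+m\log K$, and Lemma~\ref{lem-up}(b) applies.

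Otherwise, let $z\to\infty$ along a sequence with $\sigma(z)^2/\log z\to\infty$. Take $m=\delta=1$ and $K=z\sigma(z)/c$. One gradient of norm $c$ produces a step of length $\sigma(z)\ge1$, so it is a climb. Hence $\T\gtrsim\sigma(z)^4$, whereas $\log K=o(\sigma(z)^2)$.
\end{proof}

\section{Run-time of the Exact Rule}\label{app-exact}

In this section $\varphi$ is globally quadratic and the rule is exact. Note that $P_0=\delta$ and $P_k^3=K^2P_{k-1}$.

\begin{lemma}\label{lem-exact}
On every trajectory, $W\lesssim\sum_{k=0}^mP_k$.
\end{lemma}

\begin{proof}
Since $s^2\le l(z-1)$, (\ref{budget}) gives $W\le\delta+lmK$. This suffices if $\delta\ge K$, because then every $P_k\ge K$. It also suffices if $m\ge K^{1/9}$, because then $P_k\ge Km^{-9\cdot3^{-m/2}}\gtrsim K$ for $k\ge m/2$. So assume $\delta<K$ and $m<K^{1/9}$. Then $P_k$ increases with $k$, and
\begin{equation}\label{small}
m^{3/2}\sqrt K\le K^{2/3}\le P_1.
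\end{equation}

\emph{One step.}
Consider an unstable step $(t,j)$, and let $Q=K\beta_{t,j}\ge1$. We have $s^2\le lz\le lK/Q$. By (\ref{energy}), we also have $s^6\le l^2z^2s^2=l^2r^2\le2l^2K^2W_t/Q^2$. Together these give
\begin{equation}\label{onestep}
s_{t,j}^2\lesssim KQ^{-2/3}\min\{1,W_t/K\}^{1/3}.
\end{equation}

\emph{Reduction to one step per block.}
Call an unstable step \emph{early} if $K\beta_{t+1,j}\le\sqrt K$, \emph{late} if $K\beta_{t,j}>\sqrt K$, and \emph{crossing} otherwise. A block has at most one crossing step, and any late step is preceded by one. Let $Q_j\le\sqrt K$ be the product of the factors of the early steps of block $j$. These steps contribute at most $lQ_j$ to $W$.

The late steps of a block with $z<2$ contribute at most $l\log K$. Its $i$th late step with $z\ge2$ has $Q\ge2^{i-1}\sqrt K$. By (\ref{onestep}), those taken before time $t$ contribute $O((KW_t)^{1/3})$ in total. Let $A_t$ be the contribution of all crossing steps before time $t$. Then
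\[
W_t\le\delta+A_t+Cm\sqrt K+Cm(KW_t)^{1/3}.
\]
By Young's inequality, the last term is at most $W_t/2+O(m^{3/2}\sqrt K)$. With (\ref{small}) we obtain
\begin{equation}\label{cross}
W_t\lesssim P_1+A_t.
\end{equation}

\emph{The crossing steps.}
List the $N\le m$ crossing steps in order of time, breaking ties arbitrarily. Relabel the blocks so that the $k$th belongs to block $k$. Let it have time $\tau_k$ and squared length $a_k$. Put $p_k=P_k/K=p_0^{3^{-k}}$ and
\[
u_0=\min\Big\{1,\frac{\delta+\sum_{j=1}^mQ_j}K\Big\},\qquad u_k=\min\Big\{1,\frac{P_1+a_1+\dots+a_k}K\Big\}\quad(k\ge1).
\]
Every unstable step before $\tau_1$ is early. This fact for $k=1$, and (\ref{cross}) for $k\ge2$, give $\min\{1,W_{\tau_k}/K\}\lesssim u_{k-1}$. Since $K\beta_{\tau_k,k}=Q_k$, (\ref{onestep}) yields
\begin{equation}\label{rec}
u_k\le u_{k-1}+p_1+a_k/K\le u_{k-1}+p_1+CQ_k^{-2/3}u_{k-1}^{1/3}.
\end{equation}
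Now $p_0\le u_{k-1}\le1$, so (\ref{rec}) implies $u_k\le(C+2)u_{k-1}^{1/3}$. Iterating,
\begin{equation}\label{iter}
u_k\le(C+2)^{3/2}u_i^{3^{-(k-i)}}\qquad(0\le i\le k\le N).
\end{equation}
By (\ref{small}), $u_0\le2p_1$, and so $u_k\lesssim p_{k+1}$. Also $a_k\le lK$, which implies $a_k\le lKu_k$. Hence $a_k\lesssim P_{k+1}$. In view of (\ref{cross}), it remains only to show that $u_m\lesssim p_m$ when $N=m$.

\emph{The last crossing step.}
Choose $i$ with $q=Q_i$ maximal. Then $u_0\le2mqp_0$, so (\ref{iter}) gives $u_{i-1}^{1/3}\lesssim(mqp_0)^{3^{-i}}$. We also know that $u_{i-1}\lesssim p_i$ and $p_1\le p_i$. By (\ref{rec}),
\[
u_i\lesssim p_i+q^{-2/3}(mqp_0)^{3^{-i}}\lesssim(mp_0)^{3^{-i}}.
\]
Applying (\ref{iter}) once more gives $u_m\lesssim(mp_0)^{3^{-m}}\le2p_m$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm-exact}}]
The upper bound follows from Lemmas~\ref{lem-up}(b) and~\ref{lem-exact}.

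For the lower bound, first let $\delta\le K$, so that $P_k\le K$. Put $s_k^2=c\gamma P_k/2$ for $k\ge0$. For $k\ge1$, define $z_k$ by $\varphi'(z_k)=s_k^2$. Since $P_k\ge K^{2/3}$ is large, (\ref{quad}) gives $z_k\le1+cP_k/2\le cP_k$. For $k=1,\dots,m$, feed block $k$ one gradient of norm $G_k=z_ks_k/K$. The resulting step has length $s_k$, and
\[
G_k\le cs_kP_k/K=cs_{k-1}\le cs_k.
\]
Also $G_1^2\le s_0^2\le\delta$. So this is a climb of height $\gtrsim\sum_{k=0}^mP_k$.

If $\delta>K$, use the gradients constructed for $\delta=K$. They form a climb of height $\gtrsim\delta+mK$. The weighted AM--GM inequality gives $P_k\le K+3^{-k}\delta$, so again the height is $\gtrsim\sum_{k=0}^mP_k$. Lemma~\ref{lem-climb}(a) finishes both cases.
\end{proof}

\section{Run-time of the Alternating Rule}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm-alt}}]
\emph{Upper bound.}
Every step satisfies $s^2\le l(z-1)/z^2\le l\min\{1,\log z\}$. Let $Q_j\in[1,K]$ be the product of the factors of all unstable steps of block $j$. Then
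\[
\|v_t\|^2\le lm,\qquad W\le\delta+l\sum_j\log Q_j.
\]
By (\ref{quad}) and smoothness,
\begin{equation}\label{altinc}
\beta_{t+1,j}-\beta_{t,j}\le\frac{\|g_{t,j}\|^2}{\gamma\beta_{t,j}},\qquad\|g_{t,j}\|\le\beta_{t,j}s_{t-1,j}+\|v_{t-1}\|,
\end{equation}
where the second bound needs $t\ge1$.

Suppose that block $j$ has a first stable step, at time $\tau$. Then $\beta_{\tau,j}=Q_j/K<1$. If $\tau=0$, then $\|g_{\tau,j}\|^2\le2\delta$. Otherwise (\ref{altinc}) gives $\|g_{\tau,j}\|^2\le4lm$. In both cases $\beta_{\tau+1,j}\lesssim K(\delta+m)/Q_j$.

For $t>\tau$ we argue as in \cite{wngrad,xie}. Since $\beta_{t,j}\ge1$, (\ref{altinc}) gives
\[
\beta_{t+1,j}-\beta_{t,j}\le(2/\gamma)\big(\beta_{t,j}s_{t-1,j}^2+\|v_{t-1}\|^2\big).
\]
By (\ref{energy}), these increments sum to at most $8W/\gamma$. A block with no stable step keeps $\beta_{t,j}<1$. Thus
\[
B\lesssim W+K(\delta+m)/\min_jQ_j.
\]
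For $m\ge2$, this gives $WB\lesssim K(\delta+m)(\delta+m\log K)$. For $m=1$, it gives
\[
WB\lesssim(\delta+\log K)^2+K\delta\,\frac{\delta+\log Q_1}{Q_1}\lesssim K\delta^2.
\]
Now apply $\eps T_\eps\le2WB$.

\emph{Lower bound.}
By (\ref{quad}), $z_H\ge K^2H^2/l$, so Lemma~\ref{lem-climb}(b) gives $\T\gtrsim KH^2E$. For $m=1$, take the empty climb and $H=\sqrt\delta/2$.

For $m\ge2$, let $\sigma=\sigma(2)$ and $N=\lfloor\log(cK)\rfloor-2$. Take the blocks $2,\dots,m$ in turn, and feed each one gradients of norms $2^i\sigma/K$ for $i=1,\dots,N$. All these steps have length $\sigma$.

Next choose disjoint groups of these blocks, of sizes $1,2,4,\dots,2^p$, where $p=\lfloor\log m\rfloor-1$. Take the groups in turn, using one time step for each. Give every block of the current group a gradient of norm $2^{N+1}\sigma/K\le c\sigma/2$. For the group of size $2^i$, the full gradient has norm at most $c\sigma2^{i/2}/2$. The step has length $\sigma2^{i/2}$, and the preceding step has length at least $\sigma2^{(i-1)/2}$.

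So this is a climb that avoids block $1$. Its height is $\gtrsim\delta+m\log K$, and its last step has length at least $\sigma\sqrt m/2$. The larger of the two choices of $H$ in Lemma~\ref{lem-climb}(b) therefore has $H^2\gtrsim\delta+m$.
\end{proof}

\begin{remark}\label{rem-kl}
For the unclipped alternating rule with KL, $z_H=e^{K^2H^2}$. The empty climb with $H=\sqrt\delta/2$ gives $\T\ge\delta e^{\delta K^2/4}/(16K)$.
\end{remark}

\section{Run-time under Growth Clipping}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm-clip}}]
\emph{Upper bound.}
Suppose that $(t,j)$ is the $i$th unstable step of block $j$ with $z=2$. Then $2^i/K\le\beta_{t+1,j}<1$. So $i<\log K$, and (\ref{energy}) gives $s_{t,j}^2\le2K^24^{-i}W_t$. This step therefore multiplies the running total by at most $1+2K^24^{-i}\le3K^24^{-i}$. The other unstable steps add at most $lm\log K$ in all, by Lemma~\ref{lem-up}(a). Hence
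\[
W\le(\delta+lm\log K)\prod_{1\le i<\log K}(3K^24^{-i})^m.
\]
Since $\sum_{1\le i<\log K}2(\log K-i)\le\log^2K$, we get $\log W\le\log\delta+m\log^2K+O(m\log K)$. Now apply Lemma~\ref{lem-up}(b).

\emph{Lower bound.}
Let $\Lambda=\max\{1/c,\rho\}$ and $N=\lfloor\log(K/\Lambda)\rfloor$. Take the blocks in turn and feed each one $N$ gradients, with $\|g_0\|=\sqrt\delta$ and $\|g_{t+1}\|=c\|v_t\|$ throughout.

We show by induction that $\|g_t\|\ge1$ and that every step has $z=2$. At the $i$th step of a block, $r=K2^{1-i}\|g_t\|\ge2\rho$. So $z=2$ by (\ref{clip}), and
\[
c\|v_t\|=cK2^{-i}\|g_t\|\ge2^{N-i}\|g_t\|\ge\|g_t\|.
\]
This completes the induction and shows that the sequence is a climb. Its last step satisfies $c\|v_{n-1}\|\ge\sqrt\delta\,2^{mN(N-1)/2}$, so $E\ge\delta\,2^{mN(N-1)}$. As $N=\log K-O(1)$, Lemma~\ref{lem-climb}(a) gives the claim.
\end{proof}

\begin{remark}\label{rem-20}
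Let $\varphi$ be locally quadratic and $K>20$. Use the same recursion with one gradient per block. Clipping guarantees $c\|v_t\|\ge(K/20)\|g_t\|$, so this is a climb and $\T\gtrsim\delta^2(K/20)^{4m}$.
\end{remark}

We turn to the quadratic. Choose the integer $N$ with $K2^{-N}\in[2,4)$, and then $a\in(1/3,2/3]$ with $aK2^{-N}=4/3$. Put $\lambda_i=aK2^{-i}$. Then
\[
\lambda_1\ge K/6,\qquad\lambda_i\ge8/3\quad(i<N),\qquad\lambda_N=4/3,\qquad\lambda_{N+1}=2/3.
\]
Number the coordinates $0,\dots,d-1$. Let $J$ be the adjacency matrix of the path on these indices, and set
\[
M=a(I+J/8),\qquad x_0=M^{-1}(1,0,\dots,0)^\top.
\]
Since $\|J\|\le2$, the eigenvalues of $M$ lie in $[3a/4,5a/4]\subseteq[1/4,5/6]$. So the condition number is at most $5/3$, $\|g_0\|=1$ and $F(x_0)\le2$.

Write $w_{t,j}=(-1)^tg_{t,j}$ and $\omega_{t,j}=a/\beta_{t+1,j}$. The identity $g_{t+1}=g_t+Mv_t$ becomes
\begin{equation}\label{wave}
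w_{t+1,j}=(\omega_{t,j}-1)w_{t,j}+\tfrac18\big(\omega_{t,j-1}w_{t,j-1}+\omega_{t,j+1}w_{t,j+1}\big),
\end{equation}
where terms with an index out of range are omitted. In particular, $w_{t,j}=0$ for $t<j$. We call $t-j$ the \emph{age} of coordinate $j$ at time $t$.

\begin{lemma}\label{lem-wave}
Let $K\ge K_1$. If coordinate $j$ has age $i\in\{0,\dots,N\}$ at time $t$, then
\[
w_{t,j}\ge(\lambda_1/8)^j\prod_{k=1}^i(\lambda_k-1)\qquad\text{and}\qquad\omega_{t,j}=\lambda_{i+1}.
\]
For $i\ge1$, the product is at least $\lambda_1/8$.
\end{lemma}

\begin{proof}
The only factor of the product that can be below $1$ is $\lambda_N-1=1/3$. So for $i\ge1$ the product is at least $(\lambda_1-1)/3\ge\lambda_1/8\ge K/48\ge\rho$.

We prove the other claims by induction on $t$. At age $0$, we have $w_{0,0}=1$, and (\ref{wave}) gives $w_{j,j}=(\lambda_1/8)w_{j-1,j-1}$ for $j\ge1$. Now let $1\le i\le N$. At time $t-1$, the coordinates $j-1$, $j$, $j+1$ have ages $i$, $i-1$, $i-2$. Their entries of $w$ are therefore nonnegative, and $\omega_{t-1,j}=\lambda_i>1$. So (\ref{wave}) gives $w_{t,j}\ge(\lambda_i-1)w_{t-1,j}$.

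It remains to check that the step $(t,j)$ has $z=2$. By induction $\beta_{t,j}=2^i/K$, so $r=K2^{-i}w_{t,j}$. This is at least $K\ge2\rho$ if $i=0$, and at least $2w_{t,j}\ge2\rho$ if $i\ge1$. Now use (\ref{clip}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm-quad}}]
Let $t_1=d-1+N$. At each time $t\le t_1$, some coordinate has age in $\{0,\dots,N\}$, so $\|g_t\|\ge1$ by Lemma~\ref{lem-wave}. Applied to the last coordinate, the lemma gives $\|g_{t_1}\|\ge(K/48)^d$. It also shows that $\omega_{t,j}\le2/3$ for all $j$ and all $t\ge t_1$.

For $t\ge t_1$, let $\mu_t=\frac54\max\{\omega_{t,j}:z_{t,j}=2\}$, with $\mu_t=0$ if the set is empty. Coordinates with $z<2$ move by at most $\rho$, by (\ref{clip}). Since $\|M\|\le5a/4\le1$,
\[
\|g_{t+1}\|\ge\|g_t\|-\|Mv_t\|\ge(1-\mu_t)\|g_t\|-\rho\sqrt d.
\]
We have $\mu_t\le5/6$. For each coordinate, the values $\omega_{t,j}$ at its steps with $z=2$ and $t\ge t_1$ sum to at most $\frac23(1+\frac12+\cdots)=\frac43$. Hence $\sum_{t\ge t_1}\mu_t\le5d/3$.

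By convexity, $1-\mu\ge6^{-6\mu/5}$ on $[0,5/6]$, so $\prod_{t\ge t_1}(1-\mu_t)\ge36^{-d}$. It follows that
\[
\|g_{t_1+n}\|\ge(K/1728)^d-n\rho\sqrt d.
\]
Recall that $K_1=1728\cdot2\rho$. For $n\le(K/K_1)^d$, the right side is at least $(K/K_1)^d\big((2\rho)^d-\rho\sqrt d\big)\ge1$.
\end{proof}

\end{document}
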